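# A short convergence proof for the primal-dual splitting algorithm with convex combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Yang, Bai and Cao recently proposed a primal-dual splitting algorithm (PDSA) with a convex combination step for composite monotone inclusion problems. Their main theorem asserts weak convergence of an associated fixed-point iteration under the operator condition $0\prec P\prec\Phi_K$. We give a short, self-contained proof. It consists of one algebraic identity and an elementary argument on weak cluster points, and it invokes no fixed-point or demiclosedness theorem. It also covers the case where $\Phi_K-P$ is positive definite but not uniformly so, which the theorem allows and the original argument does not reach. The sublinear convergence rates follow from the same identity. Two examples clarify the hypotheses in infinite dimensions.

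**Keywords** Primal-dual splitting algorithm · composite monotone inclusion · fixed-point iteration · convex combination · weak convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 65K10 · 90C25

## 1 Introduction

Consider real Hilbert spaces $\mathcal H$ and $\mathcal G$, maximal monotone operators $A:\mathcal H\rightrightarrows\mathcal H$ and $B:\mathcal G\rightrightarrows\mathcal G$, and a bounded linear operator $K:\mathcal H\to\mathcal G$. The composite monotone inclusion problem is to

$$\text{find } x\in\mathcal H\ \text{ such that }\ 0\in A(x)+K^*B(Kx). \tag{1}$$

If $A=\partial g$ and $B=\partial f$ for closed proper convex functions $g$ and $f$, every solution of (1) solves

$$\min_{x\in\mathcal H}\ g(x)+f(Kx), \tag{2}$$

a standard model in imaging and statistics.

### 1.1 Related work

The method of Chambolle and Pock [5], extended to inclusions by Vũ [12], uses step sizes $\tau,\sigma>0$ whose classical range is $\tau\sigma\|K\|^2<1$. Chang and Yang [6] obtained a larger range for (2) by means of Malitsky's convex combination step [10]. Chang, Yang, Bai and Cao [7] combined that step with extrapolation. Their algorithm solves (1) and lets $\tau\sigma\|K\|^2$ approach $4$. Its convergence rests on [7, Theorem 4.1], the subject of this paper.

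The closest earlier analyses are those of two general schemes: the asymmetric forward-backward-adjoint splitting of Latafat and Patrinos [9], and the prediction-correction framework of He and Yuan [8]. Section 5.1 explains the connection. Reading a splitting method as a forward step on a cocoercive residual, as we do, is an established idea; see [1, 2] for recent uses.

The limiting argument is classical. Extending Opial's theorem [11], Bruck [4] showed that an orbit of a nonexpansive map with a fixed point in Hilbert space converges weakly if its successive differences tend weakly to zero. Steps 2 and 3 of our proof of Theorem 4.1 prove this fact directly.

### 1.2 Motivation and contributions

The proof in [7] has two parts. The first derives a nonexpansiveness estimate through eleven numbered displays and four auxiliary block operators. The second appeals to extensions of Browder's demiclosedness principle and the Krasnosel'skiĭ–Mann theorem, whose verification is left to the reader. We know of no other proof written for this theorem. This paper offers the following.

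- (i) We obtain the estimate from a single identity, (8) below, by writing the resolvent inclusions in terms of the residual. The identity also gives the convergence rates, so the separate calculation in the appendix of [7] is not needed.
- (ii) We deduce weak convergence in three short steps. The only analytic tool is weak sequential compactness of bounded sets.
- (iii) We use $\Phi_K-P\succ0$ only in the pointwise sense in which [7] defines it. Under that hypothesis the residual need not tend to zero in norm, so the usual route to convergence is unavailable.

### 1.3 Organization

Section 2 fixes notation. Section 3 recalls the algorithm and proves the estimate, and Section 4 proves convergence and the rates. Section 5 contains a comparison and two examples, and Section 6 concludes. The whole proof of the main theorem consists of Proposition 3.1, Lemma 4.1 and the three steps under Theorem 4.1.

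## 2 Preliminaries

The resolvent $J_A=(I+A)^{-1}$ of a maximal monotone operator is single-valued and everywhere defined, and $x=J_A(t)$ means $t-x\in A(x)$; see [3, Chapter 23]. We write $\operatorname{zer}$ and $\operatorname{Fix}$ for sets of zeros and fixed points. The primal-dual solution set of (1) is

$$\Omega:=\{(x,y)\in\mathcal H\times\mathcal G\mid -K^*y\in A(x),\ y\in B(Kx)\}.$$

Weak convergence is denoted by $\rightharpoonup$, and a weak cluster point is the weak limit of a subsequence. A bounded sequence in a Hilbert space has a weak cluster point, and it converges weakly if it has only one.

For a bounded self-adjoint operator $U$, put $\|\mathbf z\|_U^2:=\langle\mathbf z,U\mathbf z\rangle$. As in [7], $U\succ0$ means $\|\mathbf z\|_U^2>0$ for all $\mathbf z\ne0$. Fix $\tau,\sigma>0$ and set

$$\gamma:=\tau\sigma,\qquad \Phi_K:=\begin{bmatrix}2I&\gamma K^*\\ \gamma K&2\gamma I\end{bmatrix}.$$

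**Assumption 2.1.** The operator $P$ on $\mathcal H\times\mathcal G$ is bounded, self-adjoint and boundedly invertible, and $0\prec P\prec\Phi_K$. We write $M:=P^{-1}$ and $D:=\Phi_K-P$.

This is the setting of [7], where $M=P^{-1}$ is used as a bounded operator; see Proposition 3.1 and Remark 3.4 there. Invertibility is automatic in finite dimensions, and in general the theorem is false without it (Section 5.3). The norm $\|\cdot\|_M$ is a Hilbert norm equivalent to the original one, so it has the same weakly convergent sequences.

## 3 The PDSA and its properties

### 3.1 The iterative scheme

The following is [7, Algorithm 3.1], with the extrapolated point substituted into the dual update.

**Algorithm 3.1 (PDSA with convex combination).**

*Step 0.* Take $\theta,\eta\in(0,2)$ and $\tau,\sigma>0$ with $\gamma\|K\|^2<(2-\theta)(2-\eta)$. Take $x_0=v_0\in\mathcal H$ and $y_0\in\mathcal G$.

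*Step 1.* For $n=1,2,\dots$, compute

$$\begin{aligned}
v_n&=\theta x_{n-1}+(1-\theta)v_{n-1},\\
x_n&=J_{\tau A}(v_n-\tau K^*y_{n-1}),\\
w_n&=J_{B/\sigma}(Kx_n+y_{n-1}/\sigma),\\
y_n&=y_{n-1}+\eta\sigma(Kx_n-w_n)-\theta\sigma K(v_n-x_n).
\end{aligned} \tag{3}$$

### 3.2 Properties from the fixed-point iteration perspective

To $\mathbf z=(v,u)\in\mathcal H\times\mathcal G$ associate the points

$$x=J_{\tau A}\big(v-K^*(\gamma Kv-u)\big),\qquad w=J_{B/\sigma}(Kv+Kx-u/\gamma), \tag{4}$$

and the following linear functions of the quadruple $(v,u,x,w)$:

$$s:=\gamma Kv-u,\qquad a:=v-x,\qquad b:=Kx-w,\qquad \mathbf r:=(a,b). \tag{5}$$

We call $\mathbf r$ the residual of $\mathbf z$. The operator studied in [7] is

$$T_P(\mathbf z):=\mathbf z-P\mathbf r.$$

By the definition of the resolvent, (4) is equivalent to

$$a-K^*s\in\tau A(x),\qquad s+\gamma b\in\tau B(w). \tag{6}$$

**Lemma 3.1.** *For Algorithm 3.1, let $u_n:=\gamma Kv_n-\tau y_{n-1}$, $\mathbf z_n:=(v_n,u_n)$ and $P:=\operatorname{Diag}(\theta I,\eta\gamma I)$. Then $\mathbf z_{n+1}=T_P(\mathbf z_n)$ for $n\ge1$. Moreover, Assumption 2.1 holds, with $D\succeq\varepsilon I$ for some $\varepsilon>0$.*

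*Proof.* At $\mathbf z_n$ we have $s_n=\tau y_{n-1}$, so the points (4) are the $x_n,w_n$ of (3). Hence $v_{n+1}=v_n-\theta a_n$ and

$$u_{n+1}-u_n=-\theta\gamma Ka_n-\tau(y_n-y_{n-1})=-\eta\gamma b_n.$$

Furthermore,

$$\|(a,b)\|_D^2\ge(2-\theta)\|a\|^2-2\gamma\|K\|\|a\|\|b\|+(2-\eta)\gamma\|b\|^2.$$

By Step 0, the right-hand side is a positive definite quadratic form in $(\|a\|,\|b\|)\in\mathbb R^2$. ∎

The next estimate is equivalent to [7, Proposition 3.1].

**Proposition 3.1.** *Under Assumption 2.1, any two points $\mathbf z,\bar{\mathbf z}$ with residuals $\mathbf r,\bar{\mathbf r}$ satisfy*

$$\|T_P(\mathbf z)-T_P(\bar{\mathbf z})\|_M^2+\|\mathbf r-\bar{\mathbf r}\|_D^2\le\|\mathbf z-\bar{\mathbf z}\|_M^2. \tag{7}$$

*Proof.* Take an arbitrary quadruple $(v,u,x,w)$, not necessarily satisfying (4). The definitions (5) give $x=v-a$ and $w=Kv-Ka-b$. Therefore

$$\begin{aligned}
\langle x,a-K^*s\rangle+\langle w,s+\gamma b\rangle
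&=\langle x,a\rangle+\langle\gamma w-s,b\rangle\\
&=\langle v-a,a\rangle+\langle u-\gamma Ka-\gamma b,b\rangle\\
&=\langle\mathbf z,\mathbf r\rangle-\tfrac12\|\mathbf r\|_{\Phi_K}^2\\
&=\tfrac12\big(\|\mathbf z\|_M^2-\|\mathbf z-P\mathbf r\|_M^2-\|\mathbf r\|_D^2\big).
\end{aligned} \tag{8}$$

Apply (8) to the difference of the quadruples that (4) associates with $\mathbf z$ and $\bar{\mathbf z}$. Since (5) is linear, every variable in (8) becomes the corresponding difference. Both inner products on the left are then nonnegative, by (6) and the monotonicity of $A$ and $B$. This gives (7). ∎

## 4 Convergence analysis

### 4.1 Convergence

**Lemma 4.1.** *Under Assumption 2.1, $(v,u)\in\operatorname{Fix}T_P$ if and only if $(v,s/\tau)\in\Omega$, where $s=\gamma Kv-u$. In that case $v\in\operatorname{zer}(A+K^*BK)$.*

*Proof.* The point is fixed exactly when $\mathbf r=0$, that is, when (4) holds with $x=v$ and $w=Kv$. By (6), this means $-K^*s\in\tau A(v)$ and $s\in\tau B(Kv)$. ∎

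We can now prove the main theorem of [7].

**Theorem 4.1.** *Let Assumption 2.1 hold and let $\operatorname{Fix}T_P\neq\varnothing$. Starting from any $\mathbf z_0\in\mathcal H\times\mathcal G$, define $\mathbf z_n=(v_n,u_n)$ by $\mathbf z_{n+1}=T_P(\mathbf z_n)$. Then:*

*(a) $\mathbf z_n\rightharpoonup\mathbf z^\star$ for some $\mathbf z^\star\in\operatorname{Fix}T_P$;*

*(b) $v_n\rightharpoonup v^\star$ for some $v^\star\in\operatorname{zer}(A+K^*BK)$.*

*Proof.* *Step 1: the residuals tend weakly to zero.* Fix $\mathbf q\in\operatorname{Fix}T_P$. Its residual vanishes, so (7) gives

$$\|\mathbf z_{n+1}-\mathbf q\|_M^2+\|\mathbf r_n\|_D^2\le\|\mathbf z_n-\mathbf q\|_M^2. \tag{9}$$

Thus $\|\mathbf z_n-\mathbf q\|_M^2$ decreases to a limit $\ell$, and $\|\mathbf r_n\|_D\to0$. In particular, $\mathbf z_n$ and $\mathbf r_n=M(\mathbf z_n-\mathbf z_{n+1})$ are bounded. If $\mathbf r_{n_k}\rightharpoonup\mathbf r$, the Cauchy–Schwarz inequality gives

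$$\|\mathbf r\|_D^2=\lim_k\langle\mathbf r_{n_k},D\mathbf r\rangle\le\lim_k\|\mathbf r_{n_k}\|_D\|\mathbf r\|_D=0,$$

so $\mathbf r=0$. Hence $\mathbf r_n\rightharpoonup0$.

*Step 2: every weak cluster point is fixed.* Let $\mathbf z_{n_k}\rightharpoonup\mathbf p$. For any $\mathbf h$, expanding the square gives

$$\|\mathbf z_{n_k}-\mathbf h\|_M^2=\|\mathbf z_{n_k}-\mathbf p\|_M^2+\|\mathbf p-\mathbf h\|_M^2+o(1).$$

The choice $\mathbf h=\mathbf q$ shows that the first term on the right tends to $\rho(\mathbf p):=\ell-\|\mathbf p-\mathbf q\|_M^2$. So, along every subsequence with weak limit $\mathbf p$,

$$\|\mathbf z_{n_k}-\mathbf h\|_M^2\to\rho(\mathbf p)+\|\mathbf p-\mathbf h\|_M^2\qquad\text{for all }\mathbf h. \tag{10}$$

By Step 1, $\mathbf z_{n_k+1}=\mathbf z_{n_k}-P\mathbf r_{n_k}$ is also such a subsequence. By (7),

$$\|\mathbf z_{n_k+1}-T_P(\mathbf p)\|_M^2\le\|\mathbf z_{n_k}-\mathbf p\|_M^2.$$

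In the limit this reads $\rho(\mathbf p)+\|\mathbf p-T_P(\mathbf p)\|_M^2\le\rho(\mathbf p)$. Hence $T_P(\mathbf p)=\mathbf p$.

*Step 3: there is only one weak cluster point.* Let $\mathbf p$ and $\mathbf p'$ be weak cluster points. Since $\mathbf p$ is fixed, the whole sequence $\|\mathbf z_n-\mathbf p\|_M^2$ is nonincreasing by (7). Computing its limit by (10) along the two subsequences gives

$$\rho(\mathbf p)=\rho(\mathbf p')+\|\mathbf p-\mathbf p'\|_M^2.$$

The same holds with $\mathbf p$ and $\mathbf p'$ interchanged, so $\mathbf p=\mathbf p'$. This proves (a), and (b) follows from Lemma 4.1. ∎

**Corollary 4.1.** *If $\Omega\ne\varnothing$, the sequence $(x_n,y_n)$ of Algorithm 3.1 converges weakly to a point of $\Omega$. In particular, $x_n$ converges weakly to a solution of (1).*

*Proof.* By Lemma 4.1, each $(x,y)\in\Omega$ gives the fixed point $(x,\gamma Kx-\tau y)$. Lemma 3.1 and Theorem 4.1 then yield $(v_n,u_n)\rightharpoonup(v^\star,u^\star)\in\operatorname{Fix}T_P$. Consequently,

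$$x_n=v_n+\frac{v_{n+1}-v_n}{\theta}\rightharpoonup v^\star,\qquad y_{n-1}=\frac{\gamma Kv_n-u_n}{\tau}\rightharpoonup\frac{\gamma Kv^\star-u^\star}{\tau}.$$

The limit pair lies in $\Omega$ by Lemma 4.1. ∎

### 4.2 Convergence rate when $D\succeq\kappa P$

The case $\kappa=1$ of the next result is [7, Theorem 4.2]. By Lemma 3.1, a suitable $\kappa>0$ exists for every admissible choice of parameters in Algorithm 3.1.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose $D\succeq\kappa P$ with $\kappa>0$. Then, for all $\mathbf q\in\operatorname{Fix}T_P$ and $N\ge1$,*

$$\|\mathbf z_N-\mathbf z_{N-1}\|_M^2\le\frac{\|\mathbf z_0-\mathbf q\|_M^2}{\kappa N},$$

*and the left-hand side is $o(1/N)$.*

*Proof.* The numbers $d_n:=\|\mathbf z_{n+1}-\mathbf z_n\|_M^2=\|\mathbf r_n\|_P^2$ are nonincreasing by (7), and $\kappa\sum_n d_n\le\|\mathbf z_0-\mathbf q\|_M^2$ by (9). This gives the bound, and also $Nd_{N-1}\le2\sum_{n\ge\lfloor N/2\rfloor}d_n\to0$. ∎

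### 4.3 Convergence rate for the composite convex optimization problem

Identity (8) also yields [7, Theorem 4.3]. The final averaging step below is the standard one, used in [7] as well.

**Theorem 4.3.** *In the setting of Theorem 4.1, let $A=\partial g$, $B=\partial f$ and $(x^\star,y^\star)\in\Omega$. Choose $c>0$ with $c\ge2\|y^\star\|$. Let $\hat x_N,\hat w_N$ be the means of the points $x_n,w_n$ associated with $\mathbf z_n$ by (4), over $1\le n\le N$. Put*

$$E_N:=g(\hat x_N)+f(\hat w_N)-g(x^\star)-f(Kx^\star),\qquad \delta_N:=\|K\hat x_N-\hat w_N\|.$$

*Then $|E_N|\le C/N$ and $\delta_N\le2C/(cN)$, with $C$ independent of $N$.*

*Proof.* For $y\in\mathcal G$, let $\mathbf q_y:=(x^\star,\gamma Kx^\star-\tau y)$. The quadruple $(\mathbf q_y,x^\star,Kx^\star)$ has $s=\tau y$ and $\mathbf r=0$. Use the subgradient inequalities given by (6), and then apply (8) to $(\mathbf z_n,x_n,w_n)$ minus this quadruple:

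$$\begin{aligned}
&\tau\big(g(x_n)+f(w_n)-g(x^\star)-f(Kx^\star)+\langle y,Kx_n-w_n\rangle\big)\\
&\quad\le\langle x_n-x^\star,a_n-K^*(s_n-\tau y)\rangle+\langle w_n-Kx^\star,s_n-\tau y+\gamma b_n\rangle\\
&\quad\le\tfrac12\big(\|\mathbf z_n-\mathbf q_y\|_M^2-\|\mathbf z_{n+1}-\mathbf q_y\|_M^2\big).
\end{aligned}$$

Average over $n$, use convexity, and take the supremum over $\|y\|\le c$. This gives

$$E_N+c\delta_N\le\frac CN,\qquad C:=\sup_{\|y\|\le c}\frac{\|\mathbf z_1-\mathbf q_y\|_M^2}{2\tau}.$$

Since $(x^\star,y^\star)\in\Omega$, we also have $E_N\ge-\langle y^\star,K\hat x_N-\hat w_N\rangle\ge-c\delta_N/2$. The two inequalities give $c\delta_N/2\le C/N$, and then $|E_N|\le C/N$. ∎

## 5 Further discussions

Nothing in this section is used in the proofs above. In both examples, $\mathcal H=\mathcal G=\ell^2$ with unit vectors $e_1,e_2,\dots$, and $\tau=\sigma=1$.

### 5.1 Relation to general splitting frameworks

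Put $y=s/\tau$. The passage from $(v,y)$ to $(x,y+\sigma b)$ is an Arrow–Hurwicz step, and $T_P$ follows it by a linear correction. This is the structure studied in [8, 9]. Define

$$\widetilde Q:=\begin{bmatrix}I/\tau&-K^*\\0&I/\sigma\end{bmatrix},\qquad W:=\operatorname{Diag}(I,-\sigma I).$$

Then $\widetilde Q$ is the prediction matrix in the sense of [8], and

$$\mathbf z=\tau W\widetilde Q^*(v,y),\qquad \Phi_K=\tau W(\widetilde Q+\widetilde Q^*)W.$$

Writing $P=\tau W\widetilde DW$ turns $0\prec P\prec\Phi_K$ into He and Yuan's condition $0\prec\widetilde D\prec\widetilde Q+\widetilde Q^*$ [8, (3.6)]. Inequality (9) corresponds to their Theorem 2.1, which concerns finite-dimensional convex programs.

A Hilbert space proof along these lines needs this change of variables together with a general result such as [9, Theorem 3.1]. The proof of that result uses maximality of a sum of monotone operators, weak-strong closedness of its graph, and norm convergence of the residual. Our proof uses none of these, and the last one can fail.

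### 5.2 The residual need not converge in norm

The proof in [7] deduces $\|\mathbf z_{n+1}-\mathbf z_n\|\to0$ from (9). This is valid when $D\succeq\varepsilon I$ for some $\varepsilon>0$, hence in finite dimensions and for Algorithm 3.1. It can fail when only $D\succ0$.

Let $Ke_j=10^{-j}e_j$ and $P=\operatorname{Diag}(I,2I-2K)$. Then $\frac12I\preceq M\preceq I$, and

$$\|(a,b)\|_D^2=\|a+Kb\|^2+\langle b,(2K-K^2)b\rangle>0\qquad\text{for }(a,b)\ne0.$$

So Assumption 2.1 holds. Let $S$ be the shift $e_j\mapsto e_{j+1}$. Define $A$ and $B$ by $J_A=0$ and $J_B=\frac12(I-S)$. These maps are firmly nonexpansive and everywhere defined, so they are resolvents of maximal monotone operators [3, Chapter 23]. We have $0\in\operatorname{Fix}T_P$ and

$$T_P(0,u)=\big(0,\ Su+K(I-S)u\big).$$

The points $\mathbf h_n:=(0,e_{n+1})$ therefore satisfy

$$\|T_P(\mathbf h_n)-\mathbf h_{n+1}\|_M\le2\cdot10^{-n-1},\qquad\|\mathbf h_{n+1}-\mathbf h_n\|_M\ge1.$$

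Start from $\mathbf z_0=\mathbf h_0$. Since $T_P$ is nonexpansive in the $M$-norm, summing the errors gives $\|\mathbf z_n-\mathbf h_n\|_M\le2/9$. Hence $\|\mathbf z_{n+1}-\mathbf z_n\|_M\ge5/9$ for every $n$, although $\mathbf z_n$ converges weakly by Theorem 4.1.

### 5.3 Invertibility of $P$ cannot be dropped

Let $A=B=0$, $Ke_j=e_j/j$ and $P=\frac12\operatorname{Diag}(I,K^2)$. Then $0\prec P\prec I\preceq\Phi_K$ and $0\in\operatorname{Fix}T_P$, but $P^{-1}$ is unbounded. By (6), $a=Ks$ and $b=-s$, so

$$v_{n+1}=v_n-\tfrac12Ks_n,\qquad s_{n+1}=(I-K^2)s_n.$$

Take $v_0=0$ and $u_0=(1/j)_{j\ge1}$. For $n\ge1$, the $j$th coordinate of $v_n$ is $\frac12\big(1-(1-j^{-2})^n\big)$, which tends to $\frac12$ for every $j$. Thus $v_n$ has no weak limit in $\ell^2$.

## 6 Conclusions

The convergence theorem of Chang, Yang, Bai and Cao follows from identity (8) and a short argument on weak cluster points. The proof needs no uniform gap between $P$ and $\Phi_K$, and the same identity gives the residual and ergodic rates. We have not treated the boundary case $\gamma\|K\|^2=(2-\theta)(2-\eta)$, which is studied separately in [7, Theorem 5.1] for uniformly monotone $A$.
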